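# Minimax Optimal High-Dimensional Personalized Pricing with Batched Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized pricing with linear demand whose intercept and slope are $s$-sparse linear functions of $d$ customer features. The $T$ customers are served in $L$ batches, and demands are observed only when a batch ends. Let $k=s\log(dT)$, and let $\tau$ be the standard deviation of the optimal price across customers. For fixed $2\le L<s$ and $T\ge k\log^LT$, we show that the minimax regret has order
$$\sqrt T+\min\Big\{\sqrt{kT},\ \frac{k}{\tau^2}\Big(\frac{T\tau^4}{k}\Big)^{1/L}\Big\}.$$
The bounds match up to constants when $\log(d/s)\asymp\log(dT)$, and up to a logarithm otherwise. Hence $L\ge3$ batches give the dimension-free regret $\sqrt T$ exactly when $T\gtrsim k^{2+2/(L-2)}/\tau^4$. The best previous condition, $T\gtrsim d^4$, turns out to be the threshold for three batches. With $O(\log k)$ batches, whatever the horizon, we match fully sequential pricing up to logarithms. When $\tau$ is unknown, data-dependent grids beat predetermined grids by a polynomial factor.

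## 1 Introduction

Retailers and delivery platforms record many features of each order and use them to set prices. Usually only a few features affect demand, but the seller does not know which. Pricing rules are also revised infrequently: a rule runs for a whole period, and the sales are analyzed afterwards.

Fan, Wang, Yang and Ye (2023) study this feedback structure for sparse bandits with finitely many arms, and obtain near-sequential regret with $O(\log T)$ batches. In one experiment they adapt their method to the pricing model of Ban and Keskin (2021). The resulting algorithm, BIASEX, performs well with 100 batches but has no guarantee. We ask how many batches this pricing problem needs.

The problem has three difficulties. (a) Prices form a continuum, so no gap separates optimal from suboptimal actions. (b) The compatibility condition behind LASSO bandits fails under optimal pricing, because the design has a null vector supported on the true support. (c) The information in the other directions depends on how much the optimal price varies across customers.

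Our algorithm runs one randomized experiment at two prices. Besides a pilot estimate, it keeps one linear equation from this experiment, which records the average price sensitivity. All later batches are greedy, and each is fitted by a rescaled LASSO constrained to satisfy that equation. The resulting number of batches is governed by the sparsity and not by the horizon.

### 1.1 Main Contributions

- We determine the minimax regret jointly in $T,s,d,\tau$ for each fixed $L$ (Theorems 4.4 and 4.5). The upper bound uses a predetermined grid and polynomial computation. The lower bound allows data-dependent grids.
- We improve the known guarantee for fully sequential pricing. Without knowing $\tau$, we obtain regret $O(\sqrt T+k\log k/\tau^2)$ with $O(\log k)$ batches (Theorem 4.6). For constant $\tau$, this lowers the horizon needed for dimension-free regret from $d^4$ to $s^2$, up to logarithms. The exponent $2$ is optimal.
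- For three batches and unknown $\tau$, we determine the best regret of policies that remain optimal for constant $\tau$ (Theorem 4.7). It grows as $\tau^{-1}$ for data-dependent grids and as $\tau^{-2}$ for predetermined grids, compared with $\tau^{-2/3}$ when $\tau$ is known.

### 1.2 Related Work

For pricing without features, Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) establish the $\sqrt T$ rate. Our Lemma B.1 is their uninformative-price argument. Keskin and Zeevi (2014) and Qiang and Bayati (2016) also obtain logarithmic regret when the demand at an incumbent price is known. Our linear constraint plays a similar role, but it is estimated. Cheung, Simchi-Levi and Wang (2017) limit the number of price changes in a model without features.

In our demand model, Ban and Keskin (2021) obtain regret $s\sqrt T$ up to logarithms. Their lower bound concerns a differently normalized class. Zhao, Jiang and Yu (2024) show that the worst-case rate for dense parameters is $\sqrt{dT}$ up to logarithms, and that explore-then-commit attains it.

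The closest work is Chai, Duan, Fan and Wang (2024). Their three-stage algorithm has dimension-free regret of order $\sqrt T$ when $T\gtrsim d^4$. The insight that optimal pricing leaves just one direction unidentified, under a non-degeneracy condition, is theirs. We show that no three-batch policy improves their exponent $4$, and that each further batch does. We also replace $d$ by the sparsity and remove their localized exploration stage.

Our geometric grid follows Perchet et al. (2016), and our pigeonhole argument for data-dependent grids follows Gao et al. (2019). Ren and Zhou (2024) treat batched sparse contextual bandits, and Jiang and Ma (2025) determine the cost of an unknown margin parameter under batching. In both of these works, predetermined grids are optimal up to logarithms for a fixed number of batches. Our restricted eigenvalue bound uses the small-ball method of Mendelson (2015).

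### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_{L^j}=(\mathbb E|W|^j)^{1/j}$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the constant $B$ of §4.1. We assume $3\le s\le d$ and $T\ge3$, and set
$$k=s\log(dT),\qquad \underline k=s\log(2d/s),\qquad \psi_L(\kappa)=\min\Big\{\sqrt{\kappa T},\ \frac{\kappa}{\tau^2}\Big(\frac{T\tau^4}{\kappa}\Big)^{1/L}\Big\}.$$
For $\tau=0$ we put $\psi_L(\kappa)=\sqrt{\kappa T}$.

## 2 Preliminaries

### 2.1 Linear Demand Model

At time $t\le T$, a covariate $X_t\in\mathbb R^d$ is drawn, independently of the past, from a fixed unknown law with mean $\mu$. The seller sees it and posts a price $p_t\in\mathcal P=[3/4,5/4]$. The demand is
$$Y_t=X_t^\top\alpha-p_tX_t^\top\beta+\varepsilon_t .$$
Given the past, $X_t$ and $p_t$, the noise is centered and $1$-subgaussian. The parameter $\theta=(\alpha,\beta)$ is unknown.

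Expected revenue is maximized at $p^*(x)=x^\top\alpha/(2x^\top\beta)$. The regret, or total expected revenue lost, equals
$$\sum_{t=1}^T\mathbb E\big[X_t^\top\beta\,(p_t-p^*(X_t))^2\big].$$

### 2.2 Batched Feedback Structure

An $L$-batch policy uses a grid $0=t_0\le t_1\le\dots\le t_L=T$. Let $r(t)=\max\{t_l:t_l<t\}$. The price $p_t$ may depend on an independent random seed, on $X_1,\dots,X_t$, and on $Y_1,\dots,Y_{r(t)}$.

On an *adaptive* grid, $t_l$ may depend on the seed and all data up to time $t_{l-1}$. On a *static* grid it depends only on the seed. Fully sequential pricing is the case $L=T$.

## 3 Algorithm

Under optimal pricing, the regressor $(X,-p^*(X)X)$ is always orthogonal to $(\alpha/2,\beta)$. Likewise, greedy pricing from an estimate $(\hat\alpha,\hat\beta)$ reveals nothing along $(\hat\alpha/2,\hat\beta)$. The algorithm fixes this direction once and learns the others from greedy data.

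For $n$ observations $(Z_i,W_i)\in\mathbb R^{2d}\times\mathbb R$ and an affine set $H$, the *LASSO on $H$* is any solution of
$$\min_{\gamma\in H}\ \frac1{2n}\sum_{i=1}^n(W_i-Z_i^\top\gamma)^2+\lambda\|\gamma\|_1,\qquad \lambda=2M\sqrt{2\log(4dT^3)/n}.$$
Here $M\ge2$ is a large constant depending on $B$. To *threshold* an estimate of $\theta$ means to keep the $s$ entries of largest magnitude in each of its two halves.

**Experiment.** For $n$ rounds, post $p_t=1+\zeta_t/4$ with independent uniform signs $\zeta_t$. Run the LASSO on $\mathbb R^{2d}$ with $Z_t=(X_t,-p_tX_t)$ and $W_t=Y_t$, and threshold the result. Record the *anchor*
$$\bar X=\frac1n\sum_tX_t,\qquad \bar b=-\frac4n\sum_t\zeta_tY_t .$$
We write $\xi=\bar b-\bar X^\top\beta$ for its error.

**Greedy Pricing.** Given $\hat\theta$, let $g_{\hat\theta}(x)$ be the projection onto $\mathcal P$ of
$$\frac{x^\top\hat\alpha}{2\max\{x^\top\hat\beta,\,1/(2B)\}}.$$

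**Anchored Update.** Given $\hat\theta$, define
$$\hat p=\frac{\hat\alpha^\top\hat\beta}{2\|\hat\beta\|^2},\qquad \hat\chi=\chi(\hat\theta)=\frac{\|\hat\alpha/2-\hat p\hat\beta\|}{\|\hat\beta\|},\qquad \hat h=\frac{\hat\alpha/2-\hat p\hat\beta}{\hat\chi}.$$
We set $\hat\chi=0$ if $\hat\beta=0$, and the update returns $\hat\theta$ whenever $\hat\chi=0$. Otherwise $\hat h\perp\hat\beta$ and $\|\hat h\|=\|\hat\beta\|$. Put $z(x)=x^\top\hat h/x^\top\hat\beta$ and
$$\mathcal R=\big\{x:\ 1/(2B)\le x^\top\hat\beta\le2B,\ \ \hat p+\hat\chi z(x)\in\mathcal P,\ \ |z(x)|\le M\big\}.$$
On $\mathcal R$ we have $g_{\hat\theta}=\hat p+\hat\chi z$, so $z$ is a standardized price. The matching change of parameters is
$$\Gamma(\alpha',\beta')=(\alpha'-\hat p\beta',\ \hat\chi\beta').$$
After a batch priced by $g_{\hat\theta}$, run the LASSO on $H=\Gamma\{(\alpha',\beta'):\bar X^\top\beta'=\bar b\}$ with
$$Z_t=(X_t,-z(X_t)X_t)\,\mathbf 1\{X_t\in\mathcal R\},\qquad W_t=Y_t\,\mathbf 1\{X_t\in\mathcal R\}.$$
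Apply $\Gamma^{-1}$ to the solution and threshold it.

**Batch Allocation Policy.** Let $C_0$ be a large constant. If $T\tau^4<k$, take $n_1=\lceil C_0\sqrt{kT}\rceil$ and $n_2=T$. Otherwise set $\rho=(T\tau^4/k)^{1/L}$ and
$$n_1=\big\lceil C_0(\sqrt T+\rho k/\tau^2)\big\rceil,\qquad n_l=\big\lceil C_0\rho^lk/\tau^4\big\rceil\quad(2\le l\le L).\tag{1}$$
The run stops at time $T$. Since $n_L\ge T$ in (1), it uses at most $L$ batches.

> **Algorithm 1: Anchored Greedy Pricing**
>
> 1. Run the experiment for $n_1$ rounds to obtain $\hat\theta_1$ and $(\bar X,\bar b)$.
> 2. For $l=2,3,\dots$, post $g_{\hat\theta_{l-1}}(X_t)$ for $n_l$ rounds. Then compute $\hat\theta_l$ from this batch by the anchored update.

## 4 Theoretical Results

### 4.1 Known Personalization Level

**Assumption 4.1 (Parameter set).** We have $\|\alpha\|_0,\|\beta\|_0\le s$. Almost surely, $1/B\le X^\top\beta\le B$ and $|p^*(X)-1|\le1/5$.

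Thus demand decreases with price, and the optimal price is interior.

**Assumption 4.2 (Covariate diversity).** We have $\|X\|_\infty\le1$ and $\|X^\top v\|_{L^8}\le B\|v\|$ for all $v$. For every symmetric $Q$ of rank at most $4$, $\|X^\top QX\|_{L^2}\ge\|Q\|_F/B$.

This replaces the compatibility condition and involves only the covariate law. It holds with an absolute $B$ for an intercept together with independent uniform features (Appendix B.1).

**Assumption 4.3 (Personalization).** The standard deviation of $p^*(X)$ is at least $\tau\ge0$.

Let $\mathrm{RG}(\pi,\tau)$ be the largest regret of policy $\pi$ over all instances satisfying Assumptions 4.1–4.3.

**Theorem 4.4 (Upper bound).** For every $L\ge2$, Algorithm 1 satisfies
$$\mathrm{RG}(\pi,\tau)\le C\big(\sqrt T+L\,\psi_L(k)\big).$$

**Theorem 4.5 (Lower bound).** There are absolute constants $B_0,T_0,c>0$ such that the following hold for $B\ge B_0$, $T\ge T_0$ and $0\le\tau\le1/20$.

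(a) If $T\ge\underline k\log^2T$, then every policy, even a fully sequential one, satisfies
$$\mathrm{RG}(\pi,\tau)\ge c\Big(\sqrt T+\min\big\{\sqrt{\underline kT},\ \underline k/\tau^2\big\}\Big).$$

(b) If $2\le L<s$ and $T\ge\underline k\log^LT$, then every $L$-batch policy with an adaptive grid satisfies
$$\mathrm{RG}(\pi,\tau)\ge c\big(\sqrt T+L^{-2}\psi_L(\underline k)\big).$$

The quantities $k$ and $\underline k$ differ by at most a logarithmic factor. They have the same order when $d\ge s^2$ and $T$ is polynomial in $d$. In that regime, for fixed $L$ and in the range of Theorem 4.5, solving $\psi_L(k)\lesssim\sqrt T$ gives the following thresholds.

| Batches | Regret $O(\sqrt T)$ is attainable if and only if |
|---|---|
| $2$ | never, as the rate is $\sqrt{kT}$ |
| $3$ | $T\gtrsim k^4/\tau^4$ |
| $4$ | $T\gtrsim k^3/\tau^4$ |
| $L\ge3$ | $T\gtrsim k^{2+2/(L-2)}/\tau^4$ |

For $s=d$ we have $\underline k\asymp d$, so every three-batch policy needs $T\gtrsim d^4$. This includes the algorithm of Chai et al. (2024).

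For $L\ge3$, the weighted AM–GM inequality gives
$$L\psi_L(k)\le L\,(\sqrt T)^{2/L}\Big(\frac{k^{1+1/(L-2)}}{\tau^2}\Big)^{1-2/L}\le2\sqrt T+\frac{Lk^{1+1/(L-2)}}{\tau^2}.\tag{2}$$
The joint cost of batching and high dimension is therefore at most an additive term, which depends on $T$ only through the logarithm in $k$.

### 4.2 Unknown Personalization Level

With $O(\log k)$ batches, the seller does not need to know $\tau$.

**Theorem 4.6 (Near-sequential regret).** There is a policy with $O(\log k)$ adaptive batches that satisfies, for all $\tau$ simultaneously,
$$\mathrm{RG}(\pi,\tau)\le C\Big(\sqrt T+\min\big\{\sqrt{kT},\ k\log k/\tau^2\big\}\Big).$$

By Theorem 4.5(a), fully sequential policies can improve this by at most logarithmic factors. With three batches, by contrast, an unknown $\tau$ has a polynomial cost that depends on the type of grid.

**Theorem 4.7 (Static versus adaptive grids).** Let $s\ge4$, $k\log^3T\le T\le k^4$ and $R=k^{2/3}T^{1/3}$. Put $\iota=1$ for adaptive grids and $\iota=2$ for static grids.

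(a) For each type of grid, a single three-batch policy satisfies $\mathrm{RG}(\pi,\tau)\le C\min\{\sqrt{kT},R\tau^{-\iota}\}$ for all $\tau$.

(b) Fix $K\ge1$. Suppose that $B\ge B_0$, $k\le K\underline k$, and $T$ exceeds a constant depending on $K$. Then every three-batch policy with $\mathrm{RG}(\pi,1/20)\le KR$ satisfies
$$\mathrm{RG}(\pi,\tau)\ge c_K\min\{\sqrt{kT},R\tau^{-\iota}\}\qquad\text{for all }\tau\le1/20,$$
where $c_K>0$ depends only on $K$.

The hypothesis in (b) says that the policy is rate-optimal when personalization is strong. A seller who knows $\tau$ has regret of order $\min\{\sqrt{kT},R\tau^{-2/3}\}$. At $\tau=(k/T)^{1/12}$, the rates for known $\tau$, adaptive grids and static grids are therefore, respectively,
$$k(T/k)^{7/18},\qquad k(T/k)^{5/12},\qquad k(T/k)^{1/2}.$$

## 5 Proof Sketch

This section states the two estimation results and outlines the regret arguments. Complete proofs are in the appendices.

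### 5.1 Estimator From the Experiment

**Proposition 5.1.** An experiment of length $n\ge Ck$ has $\mathbb E\xi^2\le C/n$. With probability at least $1-4T^{-3}$,
$$\|\hat\theta-\theta\|+|\xi|+\sqrt s\,\|\bar X-\mu\|_\infty\le C\sqrt{k/n}.$$

The mean squared error of the anchor has no factor $k$. This is the source of the dimension-free term $\sqrt T$.

### 5.2 Estimator From a Greedy Batch

**Proposition 5.2.** There is a constant $c_0>0$ with the following property. Condition on an anchor and on a thresholded estimate $\hat\theta$ such that
$$\|\hat\theta-\theta\|\le c_0,\qquad \sqrt s\,\|\bar X-\mu\|_\infty\le c_0,\qquad \hat\chi>0.$$
After a greedy batch of length $n\ge Ck$, the anchored update $\theta^+$ satisfies, with probability at least $1-2T^{-3}$,
$$\|\theta^+-\theta\|^2\le C\Big(\xi^2+\frac{k}{n\hat\chi^2}\Big).$$

The rescaling by $\hat\chi$ matters. In the original coordinates the restricted eigenvalue has order $\hat\chi^2$, and the usual LASSO bound gives only $k/(n\hat\chi^4)$.

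### 5.3 Cumulative Regret up to Time $T$

The experiment costs order $n_1$, and the anchor error costs order $T/n_1$. Beyond this, batch $2$ costs $n_2k/n_1$ and each batch $l\ge3$ costs $n_lk/(\tau^2n_{l-1})$. The grid (1) bounds each of these batch costs by $C\rho k/\tau^2$.

For the lower bound, we perturb the slope while keeping the demand at price $1$ unchanged. The information about the perturbation is then controlled by $\sum_t(p_t-1)^2$. After $m$ rounds, this sum is at most of order the regret plus $m\tau^2$. We place perturbations of $L-1$ different sizes in one prior. Every grid then has a long batch during which some part of the parameter remains unknown.

## 6 Conclusions

Batched personalized pricing needs $O(\log k)$ batches to match sequential pricing up to logarithms. For long horizons and positive $\tau$, three batches already give the optimal rate. When $\tau$ is known, all experimentation can be confined to the first batch.

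The results have some limitations. The algorithms need $B$ and an upper bound on the sparsity. Assumption 4.2 excludes binary features alongside an intercept, which can create further null directions. The lower bounds use the fact that the covariate law is unknown. For growing $L$ the bounds differ by a polynomial in $L$, and in the sequential case by a factor $\log k$. Finally, our upper bounds concern the policies above and not BIASEX itself.

## Appendix A. Proof of Theorem 4.4

### A.1 Basic Estimates

**Lemma A.1.** Under Assumptions 4.1 and 4.2, the following hold.

1. $\|X^\top v\|_{L^2}\ge c\|v\|$ for all $v$. Also $\|\mu\|\le B$, $\|\theta\|\le C$ and $\|\beta\|\ge c$.
2. One round priced by $g_{\hat\theta}$ has expected regret at most $C\|\hat\theta-\theta\|^2$. Every round has regret at most $B$.
3. $\chi(\theta)\asymp\mathrm{sd}(p^*(X))$. If $\|\hat\theta-\theta\|\le\|\beta\|/2$, then $|\hat p|,\hat\chi\le C$ and $|\hat\chi-\chi(\theta)|\le C\|\hat\theta-\theta\|$.

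*Proof.* (1) Taking $Q=vv^\top$ gives $\|X^\top v\|_{L^4}^2\ge\|v\|^2/B$. Hölder's inequality $\|W\|_{L^4}\le\|W\|_{L^2}^{1/3}\|W\|_{L^8}^{2/3}$ then gives the first claim. The others follow from it, the $L^8$ bound, and the almost sure bounds $1/B\le X^\top\beta\le B$ and $|X^\top\alpha|\le3B$.

(2) Let $b'=\max\{X^\top\hat\beta,1/(2B)\}$, so that $|b'-X^\top\beta|\le|X^\top(\hat\beta-\beta)|$. Then
$$\Big|\frac{X^\top\hat\alpha}{2b'}-p^*(X)\Big|=\frac{|X^\top(\hat\alpha-\alpha)-2p^*(X)(b'-X^\top\beta)|}{2b'}\le B|X^\top(\hat\alpha-\alpha)|+3B|X^\top(\hat\beta-\beta)|.\tag{3}$$
Projection onto $\mathcal P$ does not increase this error. Squaring and taking expectations gives the first claim, and the second is immediate.

(3) By part (1) and Assumption 4.1,
$$\mathrm{sd}(p^*(X))=\min_{p\in\mathbb R}\Big\|\frac{X^\top(\alpha/2-p\beta)}{X^\top\beta}\Big\|_{L^2}\asymp\min_{p\in\mathbb R}\|\alpha/2-p\beta\|=\|\beta\|\chi(\theta).$$
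On the stated ball, $\|\hat\beta\|\ge c$ and $\|\hat\theta\|\le C$. There the maps $\hat\theta\mapsto\hat p$ and $\hat\theta\mapsto(\hat\alpha/2-\hat p\hat\beta)/\|\hat\beta\|$ and their derivatives are bounded by $C$. The norm of the second map is $\hat\chi$. ∎

Thresholding is a Euclidean projection onto a set that contains $\theta$. It therefore at most doubles the estimation error.

### A.2 Proof of Proposition 5.1

For a unit vector $\Delta=(\Delta_1,\Delta_2)$,
$$\mathbb E(Z^\top\Delta)^2=\mathbb E\big(X^\top(\Delta_1-\Delta_2)\big)^2+\tfrac1{16}\mathbb E(X^\top\Delta_2)^2\ge c,\qquad \|Z^\top\Delta\|_{L^4}\le C.$$
The Paley–Zygmund inequality gives the hypothesis of Lemma D.1, which bounds $\|\hat\theta-\theta\|$ outside probability $2T^{-3}$. Next,
$$\xi=-\frac4n\sum_t\zeta_t\big(X_t^\top(\alpha-\beta)+\varepsilon_t\big)$$
is an average of $C$-subgaussian martingale differences. So $\mathbb E\xi^2\le C/n$, and $|\xi|\le C\sqrt{\log T/n}$ outside probability $T^{-3}$. Finally, Hoeffding's inequality gives $\|\bar X-\mu\|_\infty\le C\sqrt{\log(dT)/n}$ outside probability $T^{-3}$. ∎

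### A.3 Proof of Proposition 5.2

For small $c_0$, we have $\|\hat\beta\|\asymp1$, and both $\mu^\top\hat\beta$ and $\bar X^\top\hat\beta$ are at least $1/(2B)$.

*Step 1: a feasible sparse target.* Put $\nu=(\hat h,\hat\beta)$. Then $Z^\top\nu=0$ identically, and $\Gamma(\hat\alpha/2,\hat\beta)=\hat\chi\nu$. Define
$$\theta^\circ=\theta+\frac{\xi}{\bar X^\top\hat\beta}\,(\hat\alpha/2,\hat\beta),\qquad \gamma^\circ=\Gamma\theta^\circ .$$
Then $\gamma^\circ\in H$, $\|\gamma^\circ\|_0\le6s$ and $\|\theta^\circ-\theta\|\le C|\xi|$. Since $Z^\top\gamma^\circ=Z^\top\Gamma\theta$, the model
$$W_t=Z_t^\top\gamma^\circ+\varepsilon_t\mathbf 1\{X_t\in\mathcal R\}$$
holds exactly.

*Step 2: the anchor removes the null direction.* Let $\Delta=(\Delta_1,\Delta_2)$ satisfy $\|\Delta\|=1$, $\|\Delta\|_1\le10\sqrt s$ and $\bar X^\top\Delta_2=0$. Then $|\mu^\top\Delta_2|\le10c_0$.

Write $\Delta=y\nu+D$ with $D=(D_1,D_2)\perp\nu$. From $\mu^\top\Delta_2=y\,\mu^\top\hat\beta+\mu^\top D_2$ we get $|y|\le2B(10c_0+B\|D\|)$. Since $1\le|y|\|\nu\|+\|D\|$, it follows that $\|D\|\ge c$ for all sufficiently small $c_0$.

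*Step 3: no other direction is degenerate.* Let
$$F=(X^\top\hat\beta)(X^\top\Delta_1)-(X^\top\hat h)(X^\top\Delta_2)=X^\top QX,$$
where $Q$ is the symmetric part of $\hat\beta\Delta_1^\top-\hat h\Delta_2^\top$. Its rank is at most $4$.

The vectors $f_1=\hat\beta/\|\hat\beta\|$ and $f_2=\hat h/\|\hat\beta\|$ are orthonormal. Decompose $\Delta_1=a_1f_1+a_2f_2+a_\perp$ and $\Delta_2=b_1f_1+b_2f_2+b_\perp$ orthogonally. Direct calculation gives
$$\|Q\|_F^2/\|\hat\beta\|^2=a_1^2+b_2^2+\tfrac12(a_2-b_1)^2+\tfrac12\|a_\perp\|^2+\tfrac12\|b_\perp\|^2,$$
$$\|D\|^2=a_1^2+b_2^2+\tfrac12(a_2-b_1)^2+\|a_\perp\|^2+\|b_\perp\|^2.$$
Hence $\|Q\|_F\ge c$. Assumption 4.2 gives $\|F\|_{L^2}\ge c$ and $\|F\|_{L^4}\le C$. By Paley–Zygmund, $\mathbb P(|F|\ge u_0)\ge2u_0$ for a constant $u_0>0$ that does not depend on $M$ or $c_0$.

*Step 4: few observations are discarded.* By (3) and Assumption 4.1, the first two conditions defining $\mathcal R$ hold whenever $|X^\top(\hat\alpha-\alpha)|+|X^\top(\hat\beta-\beta)|\le1/(60B)$. Given the first condition, the third holds whenever $|X^\top\hat h|\le M/(2B)$. Chebyshev's inequality gives
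$$\mathbb P(X\notin\mathcal R)\le C(c_0^2+M^{-2})\le u_0$$
for small $c_0$ and large $M$. On $\mathcal R$ we have $Z^\top\Delta=F/X^\top\hat\beta$. Therefore $\mathbb P(|Z^\top\Delta|\ge u_0/(2B))\ge u_0$.

Lemma D.1 now places the LASSO solution within $C\sqrt{k/n}$ of $\gamma^\circ$. The operator norm of $\Gamma^{-1}$ is at most $C/\hat\chi$. Adding $\|\theta^\circ-\theta\|$ and thresholding completes the proof. ∎

### A.4 Bounding the Cumulative Regret

If $n_1\ge T$, the regret is at most $Bn_1$, which suffices. Assume $n_1<T$.

If $T\tau^4<k$, then $n_1\ge C_0k$. Proposition 5.1 and Lemma A.1 give regret at most $C(n_1+Tk/n_1)\le C\sqrt{kT}$.

Now let $T\tau^4\ge k$, so that $\rho\ge1$ and $\psi_L(k)=\rho k/\tau^2$. By Lemma A.1, there is $c_1>0$ such that $\|\hat\theta-\theta\|\le c_1\tau$ implies both $\|\hat\theta-\theta\|\le c_0$ and $\hat\chi\ge c\tau$.

Since $n_1\ge C_0k/\tau^2$, the bound in Proposition 5.1 is at most $C\tau/\sqrt{C_0}$. For large $C_0$, this gives $\|\hat\theta_1-\theta\|\le c_1\tau$ and the required bound on $\bar X$. Suppose that $\|\hat\theta_{l-1}-\theta\|\le c_1\tau$ and batch $l$ is completed. Since $n_l\ge C_0k/\tau^4$, Proposition 5.2 gives
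$$\|\hat\theta_l-\theta\|^2\le C\Big(\xi^2+\frac{k}{n_l\tau^2}\Big)\le\frac{C\tau^2}{C_0}\le c_1^2\tau^2 .$$
By induction these bounds hold for all completed batches, outside probability $CT^{-2}$. Apply Lemma A.1(2) to each batch conditionally on its past. The regret is at most
$$C\Big(n_1+T\,\mathbb E\xi^2+\frac{n_2k}{n_1}+\sum_{l=3}^L\frac{n_lk}{n_{l-1}\tau^2}\Big)\le C\Big(\sqrt T+\frac{L\rho k}{\tau^2}\Big).\qquad∎$$

## Appendix B. Proof of Theorem 4.5

In this appendix, constants are absolute and the noise is standard Gaussian.

### B.1 Covariates and the $\sqrt T$ Term

The *product law* is $X=(1,U_1,\dots,U_{d-1})$, with independent $U_i$ uniform on $[-1,1]$. We index coordinates from $0$ and write $e_i$ for the basis vectors.

Hoeffding's lemma gives the $L^8$ bound in Assumption 4.2. Let $Q'$ be $Q$ without row and column $0$. With sums over positive indices,
$$\mathbb E(X^\top QX)^2=\big(Q_{00}+\tfrac13\operatorname{tr}Q'\big)^2+\tfrac43\sum_iQ_{0i}^2+\tfrac4{45}\sum_iQ_{ii}^2+\tfrac29\sum_{i\ne j}Q_{ij}^2 .$$
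If $Q$ has rank at most $4$, then $|\operatorname{tr}Q'|\le2\|Q'\|_F$, so the right side is at least $c\|Q\|_F^2$. Thus Assumption 4.2 holds.

Diagonalizing $Q$ also gives $\|X^\top QX\|_{L^4}\le C\|Q\|_F$. By Cauchy–Schwarz, Assumption 4.2 therefore survives conditioning on any event of probability at least $1-2T^{-3}$, when $T\ge T_0$ and $B\ge B_0$.

**Lemma B.1.** Every policy has $\mathrm{RG}(\pi,\tau)\ge c\sqrt T$.

*Proof.* Use the product law. Let $\delta=T^{-1/4}/10$. For $y\in\{0,\delta\}$, take
$$\alpha=(2+y)(e_0+2\tau e_1),\qquad \beta=(1+y)e_0.$$
Both instances satisfy the assumptions. Their optimal prices $p^*_0,p^*_\delta$ differ everywhere by at least $2\delta/5$. Their mean demands at price $p$ differ by $\delta(p-p_0^*(X))$. Writing $R_0,R_\delta$ for the two regrets, we get $\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)=\delta^2R_0/2$.

The Bretagnolle–Huber inequality states that $\mathbb P_0(A)+\mathbb P_\delta(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)}$ for any event $A$. Apply it to $A=\{|p_t-p_0^*(X_t)|\ge\delta/5\}$ and sum over $t$:
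$$R_0+R_\delta\ge\frac{T\delta^2}{50}e^{-\delta^2R_0/2}.$$
Either $R_0\ge\sqrt T$, or the right side is at least $c\sqrt T$. ∎

### B.2 A Multiscale Prior

Fix $1\le J\le s-2$ and numbers $I_1,\dots,I_J>0$. Put
$$q=\lfloor d/s\rfloor,\qquad s'=\Big\lfloor\frac{s-2}J\Big\rfloor,\qquad \kappa=\frac{s'\log(2q)}J,\qquad \eta_j=\frac\kappa{8I_j},\qquad \eta=\sum_{j=1}^J\eta_j .$$
Then $c\underline k/J^2\le\kappa\le\underline k$.

Among coordinates $2,\dots,d-1$, choose $J$ groups of $s'$ blocks, with all blocks disjoint and of size $q$. Independently for each block, draw $w$ uniformly from its $2q$ signed basis vectors. In group $j$, multiply $w$ by $\delta_j=\sqrt{\eta_j/s'}$. Let $v$ be the sum over all blocks, so that $\|v\|^2=\eta$. With an independent uniform sign $\omega$, set
$$\alpha=2e_0+4\omega\tau e_1+v,\qquad \beta=e_0+v.$$
With $V=X^\top v$, the mean demand is $2+4\omega\tau U_1-p-(p-1)V$.

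Below, $\mathbb P$ and $\mathbb E$ refer to this prior with product-law covariates. Define
$$\ell_t=(2p_tX_t^\top\beta-X_t^\top\alpha)^2=\big(2(p_t-1)-4\omega\tau U_{t,1}+(2p_t-1)V_t\big)^2,\tag{4}$$
$$S=\sum_{t\le T}\mathbb E\ell_t,\qquad N(m)=\sum_{t\le m}\mathbb E(p_t-1)^2 .$$

**Lemma B.2.** Suppose $\eta\le1/(600\log T)$. For every policy, the following hold.

1. $S\le C\,\mathrm{RG}(\pi,\tau)$.
2. $N(m)\le\min\{m,\ S+m(12\tau^2+\eta)\}$.
3. $\mathbb E\ell_t\ge5\tau^2\,\mathbb P(r(t)=0)$.
4. If $m<t$ and $N(m)\le I_j$, then $\displaystyle\mathbb E\ell_t\ge\frac{\eta_j}{12}\Big(\mathbb P(r(t)\le m)-\frac1{4J}\Big)$.

Parts 1–3 also hold for the prior with $v=0$.

*Proof.* (1) For fixed $(\omega,v)$, consider the instance whose covariate law is the product law conditioned on $|V|\le1/10$. By Hoeffding's inequality, this event has probability at least $1-2T^{-3}$, so Assumption 4.2 holds. The optimal price is
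$$p^*=1+\frac{4\omega\tau U_1-V}{2(1+V)}.$$
Thus $|p^*-1|\le1/6$. Since $U_1$ is independent of $V$, we also have $\mathrm{sd}(p^*)\ge2\tau/(1.1\sqrt3)\ge\tau$. The instance satisfies all three assumptions, and on it $\ell_t$ is at most $4.4$ times the regret of round $t$.

Let $G$ be the event that $|V_t|\le1/10$ for all $t$. Given $(\omega,v)$ and $G$, the trajectory has exactly the law generated by this instance. Also $\mathbb P(G^c)\le2T^{-2}$ and $\|\ell_t\|_{L^2}\le C$. By Cauchy–Schwarz, $S\le4.4\,\mathrm{RG}(\pi,\tau)+C$. Lemma B.1 absorbs the additive constant.

(2) The bound $N(m)\le m$ is immediate. By (4), $4(p_t-1)^2\le3(\ell_t+16\tau^2+\frac94V_t^2)$. Now use $\mathbb EV_t^2=\eta/3$.

(3) The event $\{r(t)=0\}$ depends only on the seed. On it, $(p_t,X_t,v)$ is independent of $\omega$. Averaging (4) over $\omega$ leaves at least $16\tau^2U_{t,1}^2$, which has mean $16\tau^2/3$.

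(4) Let $\mathcal F$ be generated by $\omega$, the seed, and all data of the first $m$ rounds. Let $A=\{r(t)\le m\}$. This event says that the first grid point after $m$ is at least $t$, so $A\in\mathcal F$.

On $A$, the price $p_t$ is determined by $\mathcal F$ and $X_{m+1},\dots,X_t$. These covariates are independent of $(v,\mathcal F)$. Condition on them and on $\mathcal F$, and bound the second moment in (4) below by the conditional variance. Since $(2p_t-1)^2\ge1/4$,
$$\mathbb E\ell_t\ge\tfrac14\mathbb E\big[\mathbf 1_AX_t^\top\mathrm{Cov}(v|\mathcal F)X_t\big]=\tfrac1{12}\mathbb E\big[\mathbf 1_A\operatorname{tr}\mathrm{Cov}(v|\mathcal F)\big]\ge\frac{\delta_j^2}{12}\sum_w\Big(\mathbb P(A)-\mathbb E\|\mathbb E[w|\mathcal F]\|^2\Big).$$
The sum is over the $s'$ blocks of group $j$.

Fix one block. Conditioning on the other, independent, blocks can only increase the mutual information $I(w;\mathcal F)$. The conditional mutual information is at most the average divergence from the model in which this block is set to zero. The two mean demands differ by $(p-1)\delta_jX^\top w$, and $|X^\top w|\le1$. The chain rule gives
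$$I(w;\mathcal F)\le\frac{\delta_j^2N(m)}2\le\frac{\log(2q)}{16J}.$$
By Lemma D.2, $\mathbb E\|\mathbb E[w|\mathcal F]\|^2\le1/(4J)$. Since $s'\delta_j^2=\eta_j$, the claim follows. ∎

### B.3 Proof of Part (a)

Take $J=1$ and $I_1=200(\sqrt{\kappa T}+\tau^2T)$. Then $\eta\le\sqrt{\kappa/T}/1600$, so Lemma B.2 applies.

If $S\le\sqrt{\kappa T}$, part 2 of the lemma gives $N(T)\le I_1$. Part 4 with $m=t-1$ then gives $S\ge T\eta/16$. In either case $S\ge c\min\{\sqrt{\kappa T},\kappa/\tau^2\}$. Part 1, Lemma B.1 and $\kappa\ge c\underline k$ finish the proof. ∎

### B.4 Proof of Part (b)

Take $J=L-1$ and put $\rho=(T\tau^4/\kappa)^{1/L}$. Since $\psi_L(\kappa)\ge(\kappa/\underline k)\psi_L(\underline k)$, it suffices by Lemma B.1 to prove $\mathrm{RG}(\pi,\tau)\ge c\psi_L(\kappa)$. For $\rho<2$ this follows from part (a).

Assume $\rho\ge2$, and set
$$\Psi=\psi_L(\kappa)=\frac{\rho\kappa}{\tau^2},\qquad T_j=\frac{\rho^j\kappa}{\tau^4},\qquad m_j=\lfloor T_j\rfloor,\qquad I_j=200\tau^2T_j\qquad(j\ge1),$$
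with $m_0=0$. Then $m_L=T$ and $\eta_j=\tau^2\rho^{-j}/1600$. Also put $\eta_0=\tau^2/1600$, which is not included in $\eta$.

We have $\Psi/\kappa\ge(T/\kappa)^{1/L}\ge\log T$. Hence
$$\eta\le\frac{\tau^2}{800\rho}=\frac{\kappa}{800\Psi}\le\frac1{800\log T},$$
and Lemma B.2 applies. The hypothesis on $T$ also gives $L\le\log T$, so $T_1=\Psi/\tau^2\ge400\kappa\log T\ge4$. Therefore $m_{j+1}-m_j\ge T_{j+1}/4$ for $0\le j<L$.

If $S>\Psi$, part 1 of the lemma finishes the proof. Otherwise $S\le\tau^2T_1$, and part 2 gives $N(m_j)\le14\tau^2T_j\le I_j$ for $1\le j<L$.

For $0\le j<L$, let $A_j$ be the event that the open interval $(m_j,m_{j+1})$ contains no grid point. There are $L$ such intervals and at most $L-1$ interior grid points, so $\sum_j\mathbb P(A_j)\ge1$. On $A_j$ we have $r(t)\le m_j$ for all $t\in(m_j,m_{j+1}]$. Parts 3 and 4, together with $T_{j+1}\eta_j=\Psi/1600$, give
$$S\ge\sum_{j=0}^{L-1}\frac{T_{j+1}\eta_j}{48}\Big(\mathbb P(A_j)-\frac{\mathbf 1\{j\ge1\}}{4J}\Big)_+\ge\frac34\cdot\frac{\Psi}{48\cdot1600}.$$
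Part 1 completes the proof. ∎

## Appendix C. Proofs for Unknown Personalization

### C.1 Proof of Theorem 4.6

Let $\sigma=\mathrm{sd}(p^*(X))\ge\tau$. Run experiments of lengths $n=2^j\lceil\sqrt T+C_0k\rceil$ for $j=0,1,\dots$. By Proposition 5.1 and Lemma A.1, outside probability $CT^{-2}$ each experiment gives $|\hat\chi-\chi(\theta)|\le C_1\sqrt{k/n}$. We work on this event.

After each experiment, apply the following rule.

- If $\hat\chi\ge2C_1\sqrt{k/n}$, stop and set $\hat\tau=c_2\hat\chi$. For a suitable constant $c_2$, Lemma A.1(3) gives $c\sigma\le\hat\tau\le\sigma$.
- Otherwise, if $n\ge\sqrt{kT}$, stop and set $\hat\tau=0$. In this case $\sigma^2\le C\sqrt{k/T}$, so $\sqrt{kT}\le Ck/\sigma^2$.

The rule stops after $O(\log k)$ experiments. Its first condition holds as soon as $n\ge Ck/\sigma^2$. Since $\min\{k,T\}\le\min\{\sqrt{kT},k/\sigma^2\}$, the experiments cost at most $C(\sqrt T+\min\{\sqrt{kT},k/\sigma^2\})$.

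Now run Algorithm 1 afresh with input $\hat\tau$, until the horizon ends. Use whichever $L\in\{2,\,2+\lceil\log k\rceil\}$ gives the smaller bound. Theorem 4.4 and (2) yield the claim. ∎

### C.2 Proof of Theorem 4.7(a)

Put $a=(k/T)^{1/6}$. Then
$$R=a\sqrt{kT}=k/a^2=Ta^4\ge\sqrt T,\qquad a^2\le1/\log T.\tag{5}$$
Both policies begin with an experiment of length $n_1=\lceil C_0R\rceil$. For large $C_0$, outside probability $4T^{-3}$, the two accuracy conditions of Proposition 5.2 hold and $|\hat\chi-\chi(\theta)|\le a/2$.

There are two possible continuations. In both, the third batch is greedy.

- *Exploit.* Run a greedy batch of length $n_2\ge Ck$ and apply the anchored update. The anchor error contributes $CT\,\mathbb E\xi^2\le CR$ to the expected regret. The remaining regret is at most
$$C\Big(R+n_2a^2+\frac{Tk}{n_2\hat\chi^2}\Big).\tag{6}$$
- *Explore.* Run a new experiment of length $\lceil C_0\sqrt{kT}\rceil$ and use its estimate. The regret is at most $C\sqrt{kT}$.

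*Adaptive grid.* If $\hat\chi\ge a$, exploit with $n_2=\lceil C_0R/(a^2\hat\chi)\rceil$. By (5), the bound (6) is at most $CR/\hat\chi$. This suffices because $\hat\chi\ge\max\{a,c\tau\}$.

If $\hat\chi<a$, explore. Then $\tau\le Ca$, so $\sqrt{kT}=R/a\le CR/\tau$.

*Static grid.* Fix $n_2=\lceil C_0R/a^2\rceil$, which is at least $\lceil C_0\sqrt{kT}\rceil$. If $\hat\chi\ge\sqrt a$, exploit. Then (6) is at most $CR/\hat\chi^2$, which suffices because $\hat\chi^2\ge\max\{a,c\tau^2\}$.

If $\hat\chi<\sqrt a$, explore at the start of batch $2$ and price the rest of that batch greedily. The greedy part adds at most $Cn_2a^2\le CR$. Here $\tau^2\le Ca$, so $\sqrt{kT}\le CR/\tau^2$. ∎

### C.3 Proof of Theorem 4.7(b)

Constants now depend on $K$. We use the prior of Appendix B.2 with $J\le2$, so $\kappa\asymp k$. Each prior below has $\eta\le a^2/800$, so Lemma B.2 applies by (5). Since $T$ is large, we may take $a$ as small as needed.

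Apply parts 1 and 3 of Lemma B.2 at level $1/20$ with $v=0$. They give $\mathbb Et_1\le CR$. The law of $t_1$ does not depend on the instance. By Markov's inequality, there is an integer $m_1\in[200R,CR]$ with $\mathbb P(t_1\le m_1)\ge7/8$.

*Adaptive grids.* Put $\bar\tau=\max\{\tau,a\}$ and $m_2=\lceil R/(a^2\bar\tau)\rceil$. By (5), $2m_1\le m_2\le T/2$ and $\bar\tau^2m_2\ge R/\bar\tau\ge R$. Use the prior at level $\tau$ with
$$J=2,\qquad I_1=m_1,\qquad I_2=200\bar\tau^2m_2.$$
Then $m_2\eta_1\asymp T\eta_2\asymp R/\bar\tau$, and $N(m_1)\le I_1$.

Suppose $S\le R/\bar\tau$. Part 2 gives $N(m_2)\le14\bar\tau^2m_2\le I_2$. Let $A_1=\{t_1\le m_1,\ t_2\ge m_2\}$ and $A_2=\{t_2<m_2\}$, so that $\mathbb P(A_1)+\mathbb P(A_2)\ge7/8$. Apply part 4 on the intervals $(m_1,m_2]$ and $(m_2,T]$:
$$S\ge\frac{m_2\eta_1}{24}\Big(\mathbb P(A_1)-\frac18\Big)_++\frac{T\eta_2}{24}\Big(\mathbb P(A_2)-\frac18\Big)_+\ge\frac{cR}{\bar\tau}.$$
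So $S\ge cR/\bar\tau=c\min\{\sqrt{kT},R/\tau\}$ in either case. Part 1 gives the claim.

*Static grids.* First use the prior at level $1/20$ with $J=1$ and $I_1=m_1$, for which $\eta_1\asymp a^2$. For $m_1<m\le T$, parts 1 and 4 give
$$CR\ge c\,(m-m_1)a^2\Big(\mathbb P(t_1\le m_1,\ t_2\ge m)-\frac14\Big).$$
Choose $m=m_1+\lceil C'R/a^2\rceil$, with $C'$ large enough that this probability is at most $3/8$. Then $m\asymp Ta^2$, $m\le T/2$ and $\mathbb P(t_2<m)\ge1/2$. Because the grid is static, the last inequality holds on every instance.

Now use the prior at level $\tau$ with $J=1$ and $I_1=200(\sqrt{kT}+\tau^2m)$. If $S\le\sqrt{kT}$, part 2 gives $N(m)\le I_1$. Part 4 on $(m,T]$ then gives
$$S\ge\frac{T\eta_1}{96}\ge c\min\Big\{\sqrt{kT},\ \frac{k}{\tau^2a^2}\Big\}=c\min\Big\{\sqrt{kT},\ \frac R{\tau^2}\Big\}.$$
The same bound is immediate if $S>\sqrt{kT}$. Part 1 completes the proof. ∎

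## Appendix D. Technical Lemmas

**Lemma D.1 (Constrained LASSO).** Let $Z_1,\dots,Z_n\in\mathbb R^{2d}$ be i.i.d. with $\|Z_i\|_\infty\le M$. Let $W_i=Z_i^\top\gamma^\circ+\varepsilon_i$, where $\varepsilon_i$ is centered and $1$-subgaussian given the past and $Z_i$. Suppose that $\gamma^\circ\in H$ and $\|\gamma^\circ\|_0\le6s$. Suppose also that, for some $u>0$, $\mathbb P(|Z_1^\top\Delta|\ge u)\ge u$ for all $\Delta$ in
$$\mathcal C=\{\Delta\in H-\gamma^\circ:\ \|\Delta\|=1,\ \|\Delta\|_1\le10\sqrt s\}.$$
If $n\ge Ck$, then the LASSO on $H$ satisfies $\|\hat\gamma-\gamma^\circ\|\le C\sqrt{k/n}$ with probability at least $1-2T^{-3}$. Here $C$ depends only on $u$ and $M$.

*Proof.* Azuma's inequality and a union bound give $\|n^{-1}\sum_i\varepsilon_iZ_i\|_\infty\le\lambda/2$ outside probability $T^{-3}$. Let $\hat\Delta=\hat\gamma-\gamma^\circ$, and let $\mathcal S$ be the support of $\gamma^\circ$. Since $\gamma^\circ$ is feasible, comparing objective values gives
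$$\frac1n\sum_i(Z_i^\top\hat\Delta)^2\le\lambda\big(3\|\hat\Delta_{\mathcal S}\|_1-\|\hat\Delta_{\mathcal S^c}\|_1\big)\le3\lambda\sqrt{6s}\,\|\hat\Delta\|.\tag{7}$$
In particular $\|\hat\Delta\|_1\le4\sqrt{6s}\|\hat\Delta\|$. So either $\hat\Delta=0$ or $\hat\Delta/\|\hat\Delta\|\in\mathcal C$.

Let $f(y)=\min\{|y|/u,1\}$. Symmetrization, contraction and the bounded-differences inequality give, outside probability $T^{-3}$,
$$\sup_{\Delta\in\mathcal C}\Big(\mathbb Ef(Z_1^\top\Delta)-\frac1n\sum_if(Z_i^\top\Delta)\Big)\le\frac{20M}u\sqrt{\frac{2s\log(4d)}n}+\sqrt{\frac{3\log T}{2n}}\le\frac u2 .$$
On $\mathcal C$ we have $\mathbb Ef(Z_1^\top\Delta)\ge u$. Since $|y|\ge uf(y)$, Jensen's inequality yields $n^{-1}\sum_i(Z_i^\top\Delta)^2\ge u^4/4$ on $\mathcal C$. Combining this with (7) proves the lemma. ∎

**Lemma D.2.** Let $P$ be a distribution on the $2q$ signed basis vectors of $\mathbb R^q$, with mean $\bar w$. Then
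$$\|\bar w\|^2\le\frac{4\,\mathrm{KL}(P\|\mathrm{Unif})}{\log(2q)}.$$

*Proof.* Put $n=2q$ and $\varphi(y)=y\log y-y+1$. The ratio
$$\frac{\varphi(y)}{(y-1)^2}=\int_0^1\frac{1-x}{1+x(y-1)}\,dx$$
is decreasing in $y$. Also $\varphi(n)\ge\frac12(n-1)\log n$, because $\log n\ge2(n-1)/(n+1)$. Hence
$$\mathrm{KL}(P\|\mathrm{Unif})=\frac1n\sum_i\varphi(nP_i)\ge\frac{n\varphi(n)}{(n-1)^2}\sum_i\Big(P_i-\frac1n\Big)^2\ge\frac{\log n}2\sum_i\Big(P_i-\frac1n\Big)^2 .$$
Finally, $\|\bar w\|^2=\sum_j\big(P(e_j)-P(-e_j)\big)^2\le2\sum_i(P_i-1/n)^2$. ∎
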